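\documentclass[10pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm,a4wide}
\usepackage[T1]{fontenc}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Group Attachment Centrality: Inequalities and Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ nodes of an $n$-node network with the highest Group Attachment Centrality.
Kucharczuk and Skibski axiomatized this measure and showed that finding the best group is NP-hard.
We determine how well it can be approximated.
First, we prove sharp inequalities between the centrality of a group, the sum of its members' centralities, and its degree.
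They imply that the $k$ individually best nodes approximate the optimum within $O(\min\{k,n/k\})$, and hence within $O(\sqrt n)$.
Such a group can be found in randomized polynomial time.
Second, we show that no polynomial-time algorithm achieves the ratio $k^{1-\varepsilon}$ or $n^{1/2-\varepsilon}$, even on split or bipartite graphs, unless NP has subexponential-time algorithms (randomized ones, if the algorithm is randomized).
The reduction can also start from any constant gap for Densest $k$-Subgraph.
Given the NP-hardness of such a gap, announced in recent preprints, these ratios are NP-hard to achieve.
\end{abstract}

\section{Introduction}

A network is often protected, or attacked, at several nodes at once.
The damage done by removing these nodes may be far from the sum of the damages they do separately, since nodes that substitute for each other look unimportant until all of them are gone.
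\emph{Group vitality indices} capture this effect by measuring the drop in a graph invariant when the whole group is removed.

\citet{KS} proved that each vitality index has exactly one such extension to groups, and singled out two extensions by dual normalization axioms.
The first, \emph{Group Degree Centrality}, counts the edges that touch a group.
The second, \emph{Group Attachment Centrality}, measures the contribution of a group to connectivity.
They showed that, under mild assumptions on the index, finding the best group of a given size is NP-hard.
They also gave a sampling algorithm that approximates the Attachment Centrality of a \emph{given} group.

This leaves open whether a nearly best group can be found.
For Group Degree Centrality the answer is positive: it is a coverage function, so the greedy algorithm attains a $1-1/e$ fraction of the optimum \citep{NWF}.
For Group Attachment Centrality, the obvious baseline is the \emph{sum approach}, which takes the $k$ nodes with the highest individual scores.
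It ignores precisely the interactions that the group measure was designed to capture.

In this paper, we show that, under standard complexity assumptions, this baseline already has the best possible approximation exponent.
For a graph with $n$ nodes, $m$ edges and maximum degree $\Delta$, our results are as follows:

\begin{itemize}
\item \emph{Sharp Inequalities}:
Let $A_S$ and $D_S$ be the Attachment and Degree Centralities of a group $S$, and let $\Sigma_S$ be the sum of the Attachment Centralities of its members.
We prove that
\[
\tfrac12\Sigma_S\le A_S\le |S|\,\Sigma_S
\qquad\text{and}\qquad
A_S^2\le 2D_S\Sigma_S,
\]
and that none of the factors $\frac12$, $|S|$ and $2$ can be improved.

\item \emph{Approximation}:
The sum approach has ratio $O(\min\{k,\,n/k,\,\Delta^{1/2},\,m^{1/3}\})$.
It can be implemented in randomized polynomial time, and in deterministic polynomial time on chordal graphs.

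\item \emph{Matching Lower Bound}:
Unless NP has subexponential-time algorithms (randomized ones, for a randomized algorithm), no polynomial-time algorithm has ratio $k^{1-\varepsilon}$, $n^{1/2-\varepsilon}$, $\Delta^{1/2-\varepsilon}$ or $m^{1/3-\varepsilon}$.
For $k=\lfloor n^\beta\rfloor$ with a fixed rational $\beta\in(0,1)$, the optimal exponent of $n$ is $\min\{\beta,1-\beta\}$.
The lower bounds hold on split graphs and on bipartite graphs.
They also hold if Densest $k$-Subgraph is hard to approximate within \emph{some} constant factor, in the gap sense defined below.
\end{itemize}

\paragraph{Related Work}
Attachment Centrality is due to \citet{SRMY}, who proved that it is \#P-hard to compute in general and polynomial-time computable on chordal graphs.
The closest work is that of \citet{KS}.
More recently, \citet{KeS} studied other ways of extending centralities to groups.
We know of no published approximation guarantee or inapproximability bound for finding the group with the highest Attachment Centrality.

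Reductions in which removing a group isolates many auxiliary nodes are standard for critical node problems \citep{HKKN}.
In this way, \citet{PT} transfer the hardness of Densest $k$-Subgraph to a problem on dependency networks.
Attachment Centrality also rewards nodes that are only \emph{almost} isolated.
This limits the gap that a reduction can create, and it is the reason why the threshold is $\sqrt n$ rather than $n$.

Our lower bound starts from Minimum $k$-Union \citep{CDM}, whose hardness was established by \citet{KhS}.
Alternatively, it starts from Densest $k$-Subgraph, for which \citet{Khot} first ruled out an approximation scheme under a subexponential-time assumption.
We amplify gaps with pairwise independent sampling \citep{CG} and expander walks \citep{AKS}, in the manner of \citet{AFWZ}.
\citet{Man} used amplification of this kind for biclique problems.

\section{Preliminaries}

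Graphs $G=(V,E)$ are simple and undirected.
We write $G[T]$ for the subgraph induced by $T$, $G-S$ for $G[V\setminus S]$, and $K(G)$ for the set of components of $G$.
A graph is \emph{split} if its nodes can be partitioned into a clique and an independent set.
Split graphs are chordal.

\subsection{Group Attachment Centrality}

Let $r(T)=|T|-|K(G[T])|$, which is the number of edges in a spanning forest of $G[T]$.
Following \citet{KS}, define
\[
f(G)=\sum_{\emptyset\ne T\subseteq V}\frac{(|T|-1)!\,(n-|T|)!}{n!}\cdot 2r(T),
\qquad
A_S=f(G)-f(G-S).
\]
For a single node, $A_v=A_{\{v\}}$ is the Shapley value of $v$ in the game $2r$.
We put $\Sigma_S=\sum_{v\in S}A_v$, and let $D_S$ be the number of edges with an endpoint in $S$.

In \textsc{Max Attachment}, we are given $G$ and $1\le k\le n$, and seek a group $S$ of size $k$ that maximizes $A_S$.
An algorithm has \emph{ratio} $\rho$ if its group satisfies $A_S\ge\OPT/\rho$.
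A randomized algorithm has to achieve this with probability at least $2/3$.

We use an integral form of $A_S$, analogous to the formula of \citet{Owen} for the Shapley value.
Let $T_p$ contain each node independently with probability $p$, and write $q=1-p$.
Since $\int_0^1p^{t-1}q^{n-t}\,dp=(t-1)!(n-t)!/n!$, we have $f(G)=2\int_0^1\E[r(T_p)]\,dp/p$.
Hence,
\begin{equation}\label{eq:integral}
A_S=2\int_0^1\E[\partial_S(T_p)]\,\frac{dp}{p},
\qquad\text{where }\ \partial_S(T)=r(T)-r(T\setminus S)\ge0.
\end{equation}
For $v\in T$, the value $\partial_v(T)$ is the number of components of $G[T\setminus\{v\}]$ adjacent to $v$.

\begin{lemma}\label{lem:basic}
Every group satisfies $A_S\le D_S$ and $A_S\le2n$.
Every non-isolated node satisfies $A_v\ge1$.
\end{lemma}

\begin{proof}
The value $\partial_S(T)$ is at most the number of edges of $G[T]$ that touch $S$, and at most $|T|$.
For $T=T_p$, these bounds have expectations $p^2D_S$ and $pn$.
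If $\{u,v\}$ is an edge, then $\partial_v(T_p)\ge1$ whenever $u,v\in T_p$, which has probability $p^2$.
Now apply Equation~\eqref{eq:integral}.
\end{proof}

The next lemma approximates $A_S$ in graphs with a small vertex cover.
Let $\phi(d)=2d/(d+1)$.

\begin{lemma}\label{lem:cover}
Let $V$ be partitioned into $L$ and an independent set $R$.
For $S\subseteq V$, define
\[
\tilde A_S=\sum_{x\in R}\phi(\deg_G(x))-\sum_{x\in R\setminus S}\phi(\deg_{G-S}(x)).
\]
Then $|A_S-\tilde A_S|\le2|L|$.
\end{lemma}

\begin{proof}
Let $y(T)$ count the nodes of $T\cap R$ that have a neighbor in $T$.
The other nodes of $T\cap R$ are singleton components of $G[T]$, and each remaining component meets $L$.
Thus, $y(T)\le r(T)\le y(T)+|T\cap L|$.
Since $\E[y(T_p)]=\sum_{x\in R}p(1-q^{\deg(x)})$, integration gives
\[
0\le f(G)-\sum_{x\in R}\phi(\deg_G(x))\le2|L|.
\]
The same holds for $G-S$, and we subtract.
\end{proof}

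\subsection{Gap Problems}

We use two promise problems, with constants $\Gamma>1$ and $\delta\in(0,1)$.

\begin{description}
\item[\textsc{Gap-Union}$_\Gamma$:]
Given sets $B_1,\dots,B_a\subseteq U$ and integers $1\le\ell\le a$ and $1\le b\le|U|$, distinguish between:
(YES) some $\ell$ of the sets have a union of size at most $b$;
(NO) every $\ell$ of the sets have a union of size at least $\Gamma b$.

\item[\textsc{Gap-Dense}$_\delta$:]
Given a graph $H$ and integers $2\le\kappa\le|V(H)|$ and $1\le\mu\le|E(H)|$, distinguish between:
(YES) some $\kappa$ nodes induce at least $\mu$ edges;
(NO) every $\kappa$ nodes induce at most $(1-\delta)\mu$ edges.
\end{description}

\citet{KhS} proved the following for all constants $\tau,\gamma>0$.
Unless $\mathrm{NP}\subseteq\bigcap_{c>0}\mathrm{DTIME}(2^{n^c})$, no polynomial-time algorithm can, given $\theta>0$ and a bipartite graph with sides $U$ and $W$, distinguish between the following cases:
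some $\theta|W|$ nodes of $W$ have at most $\gamma|U|$ neighbors, or every $\tau\theta|W|$ nodes of $W$ have at least $(1-\gamma)|U|$ neighbors.
Taking $\tau=1/2$ and $\gamma=1/(\Gamma+1)$ gives the same hardness for \textsc{Gap-Union}$_\Gamma$, for every $\Gamma$.
The proof is a subexponential-time reduction, so a randomized polynomial-time algorithm would give $\mathrm{NP}\subseteq\bigcap_{c>0}\mathrm{BPTIME}(2^{n^c})$.

\citet[Theorem~2 and Section~3.7]{Rash} derives that \textsc{Gap-Dense}$_\delta$ is NP-hard for some $\delta>0$, assuming the correctness of intermediate statements of \citet{OAI}.
Both works are preprints, and we use them only in the last part of Corollary~\ref{cor:hard}.

\section{Groups and Their Members: Sharp Inequalities}

In this section, we bound the error made by evaluating a group through its members.

\begin{theorem}\label{thm:ineq}
For every graph and every nonempty group $S$,
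\[
\tfrac12\Sigma_S\le A_S\le|S|\,\Sigma_S
\qquad\text{and}\qquad
A_S^2\le2D_S\Sigma_S.
\]
\end{theorem}

Both upper bounds come from one family of inequalities.

\begin{lemma}\label{lem:master}
For every nonempty group $S$ and every real $\lambda\ge1$,
\[
A_S\le\lambda\Sigma_S+2D_S\cdot\max\Bigl\{0,\ \max_{1\le j\le|S|}\frac{j-\lambda}{j(j+1)}\Bigr\}.
\]
\end{lemma}

To see the idea, consider a component of $G[T_p\setminus S]$ with $j$ neighbors in $S$.
It contributes to $A_S$ if at least one of them is in $T_p$, and it certainly contributes to $\Sigma_S$ if exactly one is.
The difficulty is that components merge as $p$ grows, so $j$ changes with $p$.
We show that the worst case is the one in which $j$ stays constant.
The proof is in Appendix~\ref{app:master}.

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Fix $T$, and extend a spanning forest of $G[T\setminus S]$ to a spanning forest $F$ of $G[T]$.
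Exactly $\partial_S(T)$ edges of $F$ touch $S$.
For $v\in T$, the forest $F-v$ lies in $G[T\setminus\{v\}]$, so $\partial_v(T)\le\deg_F(v)$.
Thus, $\sum_{v\in S}\partial_v(T)\le2\partial_S(T)$, and Equation~\eqref{eq:integral} gives $\Sigma_S\le2A_S$.

Lemma~\ref{lem:master} with $\lambda=|S|$ gives $A_S\le|S|\Sigma_S$.

It remains to prove the last inequality, for which we may assume $\Sigma_S>0$.
If $D_S\le2\Sigma_S$, then $A_S^2\le D_S^2\le2D_S\Sigma_S$ by Lemma~\ref{lem:basic}.
Otherwise, take $\lambda=\sqrt{D_S/(2\Sigma_S)}>1$.
Since $4\lambda(j-\lambda)\le j^2$ for every $j$, Lemma~\ref{lem:master} gives
\[
A_S\le\lambda\Sigma_S+\frac{D_S}{2\lambda}=\sqrt{2D_S\Sigma_S}.\qedhere
\]
\end{proof}

\begin{example}\label{ex:tight}
If $G$ is a single edge and $S=V$, then $A_S=1$ and $\Sigma_S=2$.
Hence, the factor $\frac12$ is optimal.

Now let $S$ be the side of size $k$ in the complete bipartite graph $K_{k,N}$.
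Fix $k$ and let $N$ grow.
By Lemma~\ref{lem:cover},
\[
A_S=\frac{2Nk}{k+1}+O(1),\qquad
\Sigma_S=\frac{2N}{k+1}+O(1),\qquad
D_S=Nk.
\]
Thus, $A_S/\Sigma_S\to k$, so the factor $|S|$ is optimal for every group size.
Moreover, $A_S^2/(D_S\Sigma_S)\to2k/(k+1)$, so the factor $2$ is optimal as well.
\hfill$\lrcorner$
\end{example}

\section{Computational Results}

We first turn Theorem~\ref{thm:ineq} into an approximation guarantee, and then prove the matching lower bound.

\subsection{Approximation Algorithm}

\begin{theorem}\label{thm:alg}
For a graph with at least one edge, let
\[
\rho=\min\bigl\{k,\ 2n/k,\ \sqrt{2\Delta},\ \sqrt[3]{2m}\bigr\}\le\sqrt{2n}.
\]
A group $\hat S$ of $k$ nodes with the highest values $A_v$ satisfies $A_{\hat S}\ge\OPT/(2\rho)$.
On chordal graphs, it can be found in deterministic polynomial time.
On all graphs, a randomized polynomial-time algorithm has ratio $3\rho$.
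\end{theorem}

\begin{proof}
If there are at most $k$ non-isolated nodes, then $\hat S$ contains all of them, and it is optimal.
Otherwise, put $\sigma=\Sigma_{\hat S}$.
Lemma~\ref{lem:basic} gives $\sigma\ge k$, and Theorem~\ref{thm:ineq} gives $A_{\hat S}\ge\sigma/2$.

An optimal group $S$ satisfies $\Sigma_S\le\sigma$ and $D_S\le\min\{k\Delta,m\}$.
Hence, by the same two results,
\begin{align*}
\OPT&\le k\sigma, & \OPT^2&\le2k\Delta\sigma\le2\Delta\sigma^2,\\
\OPT&\le2n\le(2n/k)\sigma, & \OPT^3&\le k\sigma\cdot2m\sigma\le2m\sigma^3.
\end{align*}
Thus, $\OPT\le\rho\sigma\le2\rho A_{\hat S}$.

On chordal graphs, the values $A_v$ are computable in polynomial time \citep{SRMY}.
In general, we use the permutation sampling of \citet{KS}.
The marginal contribution of $v$ in a random permutation lies in $[0,2\Delta]$ and has mean $A_v$.
It is always zero if $v$ is isolated, and otherwise $A_v\ge1$.
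By the Chernoff bound, $O(\Delta\log n)$ permutations estimate all values within factors $1\pm\frac15$ with probability at least $2/3$.

Suppose they do, and let $S'$ consist of $k$ nodes with the highest estimates.
In the first case above, $S'$ is optimal.
In the second, $\Sigma_{S'}\ge\frac23\sigma$, so $A_{S'}\ge\sigma/3\ge\OPT/(3\rho)$.
\end{proof}

\subsection{Lower Bound}

The next theorem shows that every exponent in Theorem~\ref{thm:alg} is optimal, provided that \textsc{Gap-Union} is hard.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1)$.
Suppose that, on split graphs or on bipartite graphs, a polynomial-time algorithm for \textsc{Max Attachment} has one of the following guarantees:
\begin{itemize}
\item[(a)] ratio $\max\{k,\,n^{1/2},\,m^{1/3}\}^{1-\varepsilon}$;
\item[(b)] ratio $n^{\alpha-\varepsilon}$ on instances with $k=\lfloor n^\beta\rfloor$, where $\beta\in(0,1)$ is a fixed rational and $\alpha=\min\{\beta,1-\beta\}>\varepsilon$.
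\end{itemize}
Then, for some constant $\Gamma$, \textsc{Gap-Union}$_\Gamma$ can be solved in polynomial time.
If the algorithm is randomized, then the same holds in randomized polynomial time.
\end{theorem}

Since $\Delta\le n$, part (a) also covers the ratio $\Delta^{1/2-\varepsilon}$.

The reduction hides the bipartite graph from Example~\ref{ex:tight} among many decoys.
It uses a list of test sets such that a small union avoids many of them and a large union avoids few.
The following lemma is proved in Appendix~\ref{app:sampler}.

\begin{lemma}\label{lem:sampler}
Fix an even integer $h\ge2$.
Given a set $U$ and $1\le b\le|U|$, one can compute a positive integer $s=O(|U|^2)$ with the following property.
For every $t\ge1$, one can construct, in time polynomial in $|U|$ and $h^t$, a list of $sh^{2t}$ subsets of $U$ such that:
\begin{itemize}
\item[(i)] every $W\subseteq U$ with $|W|\le b$ is disjoint from at least $h^{2t}/4^t$ entries;
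\item[(ii)] every $W\subseteq U$ with $|W|\ge8hb$ is disjoint from at most $s(3h)^t$ entries.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $w=\lceil8/\varepsilon\rceil$, $\eta=1/w$, $h=2^w$ and $\Gamma=8h$.
Take an instance $(B_1,\dots,B_a,\ell,b)$ of \textsc{Gap-Union}$_\Gamma$.
We may assume that $\ell<a$.
Let $s$ be as in Lemma~\ref{lem:sampler}, let $t$ be the least integer with $2^t\ge a+s+1$, and put $Z=h^t$.
Then $t\ge2$, $2^t=Z^\eta$, and $Z$ is polynomial in the input size.

\emph{Construction.}
Let $J$ be an integer with $2\le J\le Z^2$, to be chosen later.
The set $L$ consists of a node $z$ and of $a$ blocks of $J$ nodes each, one block for each set $B_i$.
The independent set $R$ has one node for each of the $sZ^2$ entries of the list from Lemma~\ref{lem:sampler}.
A node $x\in R$ is adjacent to $z$, and to the whole of block $i$ whenever its entry meets $B_i$.
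We make $L$ a clique to obtain a split graph, or leave it independent to obtain a bipartite graph.
Finally, we set $k=(a-\ell)J+1$.
Then
\begin{equation}\label{eq:sizes}
J\le k\le|L|\le2^tJ,\qquad n\le2^tZ^2,\qquad m\le|L|\,n\le4^tJZ^2.
\end{equation}
Put $M=\max\{J,Z^2/J\}$, and note that $M\ge Z$.

\emph{YES case.}
Let $W$ be a union of $\ell$ sets with $|W|\le b$.
Let $S$ consist of $z$ and the blocks of the other $a-\ell$ sets, so that $|S|=k$.
Let $I\subseteq R$ contain the nodes whose entries avoid $W$.
These nodes are isolated in $G-S$, so $\partial_S=\partial_{S\cup I}$ and $A_S=A_{S\cup I}$.
They are not isolated in $G$.
Hence, Theorem~\ref{thm:ineq} and Lemmas~\ref{lem:basic} and~\ref{lem:sampler} give
\begin{equation}\label{eq:yes}
\OPT\ge A_{S\cup I}\ge\frac{|I|}{2}\ge\frac{Z^2}{2\cdot4^t}.
\end{equation}

\emph{NO case.}
Let $S$ be any group of size $k$.
At least $aJ-k=\ell J-1$ nodes of the blocks lie outside $S$.
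Call a block \emph{alive} if at least $J/(2a)$ of its nodes lie outside $S$.
At least $\ell$ blocks are alive, as otherwise fewer than $(\ell-1)J+J/2\le\ell J-1$ nodes of the blocks would lie outside $S$.
Thus, the union $W$ of the sets with alive blocks has size at least $8hb$.

We now bound $\tilde A_S$ from Lemma~\ref{lem:cover}.
A node $x\in R\setminus S$ whose entry meets $W$ keeps at least $J/(2a)$ neighbors in $G-S$.
It therefore contributes at most $2-\phi(J/(2a))\le4a/J$.
By Lemma~\ref{lem:sampler}, there are at most $k+s3^tZ$ other nodes in $R$, and each contributes at most $2$.
Hence,
\begin{equation}\label{eq:no}
\tilde A_S\le\frac{4asZ^2}{J}+2k+2s3^tZ\le8\cdot6^tM.
\end{equation}

\emph{Deciding the instance.}
We run the algorithm and compute $\tilde A_S$ for its output $S$.
We answer YES if and only if $\tilde A_S>8\cdot6^tM$.
By Equation~\eqref{eq:no}, the answer is always correct in the NO case.
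Suppose that the ratio of the algorithm on our instance is at most
\[
\rho^*=\frac{Z^2}{128^tM}=\min\{J,Z^2/J\}\cdot Z^{-7\eta}.
\]
In the YES case, Equation~\eqref{eq:yes} and $t\ge2$ then give $A_S\ge32^tM/2>10\cdot6^tM$.
Since $2|L|\le2\cdot6^tM$, Lemma~\ref{lem:cover} shows that the answer is correct here too.
It remains to choose $J$ so that the assumed ratio is at most $\rho^*$.

\emph{Part (a).}
Take $J=Z$.
By Equation~\eqref{eq:sizes}, $\max\{k,n^{1/2},m^{1/3}\}\le Z^{1+\eta}$.
Since $\varepsilon\ge8\eta$, the ratio is at most $Z^{(1+\eta)(1-\varepsilon)}\le Z^{1-7\eta}=\rho^*$.

\emph{Part (b).}
Take $J=\lceil Z^{(2+\eta)\beta}\rceil$.
We have $2\le J\le Z^2$ because $\eta<1-\beta$.
By Equation~\eqref{eq:sizes}, $k\ge n^\beta$.
Add isolated nodes to $R$ until the graph has $n'=\lceil k^{1/\beta}\rceil$ nodes, so that $k=\lfloor(n')^\beta\rfloor$.
These nodes contribute nothing to $\tilde A_S$, and Equations~\eqref{eq:yes} and~\eqref{eq:no} remain valid.
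Using $Z^\eta\ge2$, we obtain
\[
Z^{2\beta}\le J\le Z^{2\beta+2\eta},\qquad
k\le Z^{2\beta+3\eta},\qquad
n'\le Z^{2+4\eta/\beta}.
\]
As $\alpha\le\beta$ and $\varepsilon\ge8\eta$, it follows that
\[
(n')^{\alpha-\varepsilon}\le Z^{2\alpha-2\varepsilon+4\eta}\le Z^{2\alpha-9\eta}\le\rho^*.\qedhere
\]
\end{proof}

Theorem~\ref{thm:hard} needs a large constant $\Gamma$.
Such a gap can be obtained from an arbitrarily small gap for Densest $k$-Subgraph.

\begin{proposition}\label{prop:amplify}
For all constants $\delta\in(0,1)$ and $\Gamma>1$, there is a deterministic polynomial-time many-one reduction from \textsc{Gap-Dense}$_\delta$ to \textsc{Gap-Union}$_\Gamma$.
\end{proposition}

The proof, given in Appendix~\ref{app:amplify}, pads the instance so that the NO condition becomes an inequality for subfamilies of all sizes.
This inequality is then preserved by Cartesian products.

\begin{corollary}\label{cor:hard}
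If a deterministic algorithm as in Theorem~\ref{thm:hard} exists, then:
\begin{itemize}
\item[(a)] $\mathrm{NP}\subseteq\bigcap_{c>0}\mathrm{DTIME}(2^{n^c})$;
\item[(b)] \textsc{Gap-Dense}$_\delta$ can be solved in polynomial time for every $\delta\in(0,1)$;
\item[(c)] $\mathrm{P}=\mathrm{NP}$, given the NP-hardness of \textsc{Gap-Dense}$_\delta$ announced by \citet{Rash}.
\end{itemize}
For a randomized algorithm, (a) holds with $\mathrm{BPTIME}$, (b) holds with randomized polynomial time, and (c) gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:hard} and the theorem of \citet{KhS}.
Part (b) follows from Theorem~\ref{thm:hard} and Proposition~\ref{prop:amplify}, and it implies (c).
\end{proof}

On split graphs, the centrality of every given group is computable exactly in polynomial time \citep{SRMY,KS}.
The hardness therefore lies in the choice of the group, and better evaluation algorithms cannot remove it.

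\section{Conclusions}

We have shown that the sum approach approximates Group Attachment Centrality within $O(\min\{k,n/k\})$.
Unless NP has randomized subexponential-time algorithms, no efficient algorithm improves the exponent of this ratio, for any budget $k=\lfloor n^\beta\rfloor$ with a fixed rational $\beta\in(0,1)$.
Under this assumption, the two dual measures of \citet{KS} behave very differently: Group Degree Centrality admits a constant ratio, while the threshold for Group Attachment Centrality is $\sqrt n$.

Several questions remain open.
Our reduction uses the exact budget, so it does not apply to algorithms that may select, say, $2k$ nodes.
It also produces graphs of large degree, and we do not know whether $\sqrt\Delta$ is the right order for bounded $\Delta$.
Finally, it would be interesting to attain the ratio $O(\sqrt n)$ deterministically on all graphs.

\appendix

\section{Proof of Lemma~\ref{lem:master}}\label{app:master}

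\begin{proof}
Let $k=|S|$.
For $1\le j\le k$, define
\[
\psi_j(p)=\frac{1-q^j}{j}-\lambda pq^{j-1},
\qquad
\Psi_j=\int_0^1\psi_j(p)\,dp=\frac{j-\lambda}{j(j+1)}.
\]
We also put $\psi_{k+1}=0$ and $\Psi_{k+1}=0$.
Our goal is to show that $A_S-\lambda\Sigma_S\le2D_S\max_{j\le k+1}\Psi_j$.

\emph{Step 1: counting components.}
Fix $T\subseteq V$.
For a component $C$ of $G[T\setminus S]$, let $N(C)$ be the set of all nodes of $S$ adjacent to $C$.
Let $n_+$ be the number of such components with $|N(C)\cap T|\ge1$, and $n_1$ the number of those with $|N(C)\cap T|=1$.
Let $c$ be the number of components of $G[T]$ that meet $S$.
Let $c'$ be the number of nodes of $S\cap T$ that share their component of $G[T]$ with another node of $S$.

Since $|K(G[T])|=|K(G[T\setminus S])|-n_++c$, we have
\[
\partial_S(T)=n_++|S\cap T|-c\le n_++c'.
\]
If $N(C)\cap T=\{v\}$, then $C$ is a component of $G[T\setminus\{v\}]$ that is adjacent to $v$ and disjoint from $S$.
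If $v$ is counted by $c'$, then some component of $G[T\setminus\{v\}]$ adjacent to $v$ meets $S$.
Thus, $\sum_{v\in S}\partial_v(T)\ge n_1+c'$.
As $\lambda\ge1$, we get
\begin{equation}\label{eq:pointwise}
\partial_S(T)-\lambda\sum_{v\in S}\partial_v(T)\le n_+-\lambda n_1.
\end{equation}

\emph{Step 2: charging components to edges.}
Give each node $x$ an independent uniform label $\xi_x\in[0,1]$, and let $T_p=\{x:\xi_x\le p\}$.
Condition on $T_p\setminus S$.
A component with $|N(C)|=j\ge1$ contributes $1-q^j-\lambda jpq^{j-1}=j\psi_j(p)$ to the expectation of $n_+-\lambda n_1$.
Fix an order on $V$.
For each $v\in N(C)$, we charge $\psi_j(p)$ to the edge between $v$ and its first neighbor in $C$.

Consider an edge $e=\{v,u\}$ with $v\in S$ and $u\notin S$.
Let $C_u(p)$ be the component of $u$ in $G[(T_p\cup\{u\})\setminus S]$.
Put $d_e(p)=|N(C_u(p))|$ if $u$ is the first neighbor of $v$ in $C_u(p)$, and $d_e(p)=k+1$ otherwise.
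The edge $e$ is charged $\psi_{d_e(p)}(p)$ if $u\in T_p$, and nothing otherwise.
The function $d_e$ does not depend on $\xi_u$, so the expected charge is $p\,\E[\psi_{d_e(p)}(p)]$.
Equations~\eqref{eq:integral} and~\eqref{eq:pointwise} now give
\[
A_S-\lambda\Sigma_S\le2\sum_e\E\int_0^1\psi_{d_e(p)}(p)\,dp.
\]
The sum has at most $D_S$ terms.
Moreover, $C_u(p)$ grows with $p$, so each $d_e$ is nondecreasing.
Hence, it suffices to prove that every nondecreasing $d\colon[0,1]\to\{1,\dots,k+1\}$ satisfies
\begin{equation}\label{eq:monotone}
\int_0^1\psi_{d(p)}(p)\,dp\le\max_{j\le k+1}\Psi_j.
\end{equation}

\emph{Step 3: a constant $d$ is the worst case.}
The set $\{p:d(p)\le j\}$ is an initial segment of $[0,1]$; let $p_j$ be its length.
By telescoping,
\[
\int_0^1\psi_{d(p)}(p)\,dp=\sum_{j=1}^k\int_0^{p_j}\bigl(\psi_j(p)-\psi_{j+1}(p)\bigr)\,dp.
\]
Using $(1-q^j)/j=p\int_0^1(1-px)^{j-1}dx$, we obtain for $p\in(0,1)$
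\begin{align*}
\psi_j(p)-\psi_{j+1}(p)&=p^2q^{j-1}\left(\int_0^1x\Bigl(\frac{1-px}{1-p}\Bigr)^{j-1}dx-\lambda\right)\qquad(j<k),\\
\psi_k(p)-\psi_{k+1}(p)&=pq^{k-1}\left(\int_0^1\Bigl(\frac{1-px}{1-p}\Bigr)^{k-1}dx-\lambda\right).
\end{align*}
The fraction $(1-px)/(1-p)=x+(1-x)/(1-p)$ is nondecreasing in $p$.
Thus, each difference changes sign at most once, from negative to positive.
Its integral over $[0,p_j]$ is therefore at most $\max\{0,\Psi_j-\Psi_{j+1}\}$.

Finally,
\[
\Psi_j-\Psi_{j+1}=\frac{j-2\lambda}{j(j+1)(j+2)}\quad(j<k),
\qquad
\Psi_k-\Psi_{k+1}=\frac{k-\lambda}{k(k+1)}.
\]
If one of these numbers is positive, then so are all later ones.
Hence, the positive ones sum to $\Psi_j$ for some $j\le k+1$, which proves Equation~\eqref{eq:monotone}.
\end{proof}

\section{Proof of Lemma~\ref{lem:sampler}}\label{app:sampler}

We use the following result of \citet[Theorem~1.3]{Alon}.
For fixed $d\ge3$ and $\epsilon>0$, and for every sufficiently large $s$ with $sd$ even, one can construct in deterministic polynomial time a $d$-regular graph on $s$ nodes whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}+\epsilon$.
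We take $d=h^2$, and choose $\epsilon$ so that this bound is at most $2h$.

\begin{proof}
Choose a prime $P=O(|U|)$ with $P\ge\max\{|U|,4b\}$, large enough for this result to apply with $s=P^2$.
Identify $U$ with a subset of $\mathbb F_P$, and put $\nu=\lfloor P/(4b)\rfloor\ge P/(8b)$.
To each \emph{seed} $(x,y)\in\mathbb F_P^2$, assign the set $\{x+iy:1\le i\le\nu\}\cap U$.
For a random seed, the points $x+iy$ are uniform and pairwise independent.

For $W\subseteq U$, let $Y$ be the set of seeds whose sets avoid $W$.
If $|W|\le b$, then the union bound gives $|Y|\ge3s/4$.
If $|W|\ge8hb$, then the number of indices $i$ with $x+iy\in W$ has mean at least $h$, and its variance is at most its mean.
In this case, Chebyshev's inequality gives $|Y|\le s/h$.

Let $X$ be the above $d$-regular graph on the seeds.
For every walk of length $t$ in $X$, our list contains the union of the sets of its seeds.
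There are $sd^t=sh^{2t}$ entries, and those that avoid $W$ correspond to the walks in $X[Y]$.

For (i), the graph $X[Y]$ has at least $sd/2-sd/4=sd/4$ edges.
Repeatedly deleting nodes of degree less than $d/4$ removes fewer than $sd/4$ edges.
Thus, a nonempty subgraph of minimum degree at least $d/4$ remains, and it contains at least $(d/4)^t$ walks of length $t$.

For (ii), let $\mathbf A$ be the adjacency matrix of $X$.
Every unit vector $\mathbf y$ supported on $Y$ satisfies
\[
|\mathbf y^{\mathsf T}\mathbf A\mathbf y|\le\frac ds\langle\mathbf y,\mathbf 1\rangle^2+2h\le\frac{d|Y|}{s}+2h\le3h.
\]
Hence, the adjacency matrix of $X[Y]$ has norm at most $3h$, and $X[Y]$ contains at most $s(3h)^t$ walks of length $t$.
\end{proof}

\section{Proof of Proposition~\ref{prop:amplify}}\label{app:amplify}

For a family of sets $(B_i)$ and a set of indices $X$, write $B(X)=\bigcup_{i\in X}B_i$.
We call the family \emph{$c$-expanding} if $|B(X)|\ge c\sqrt{|X|}$ for every $X$.
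The proof of the next lemma is the classical level-set argument that turns an isoperimetric inequality into a functional one \citep{FF}.

\begin{lemma}\label{lem:product}
If $(B_i)$ is $c$-expanding and $(B'_j)$ is $c'$-expanding, then $(B_i\times B'_j)$ is $cc'$-expanding.
\end{lemma}

\begin{proof}
Let $X$ be a set of pairs of indices.
Put $X_i=\{j:(i,j)\in X\}$ and $Y_\theta=\{i:\sqrt{|X_i|}>\theta\}$.
We count the union of the sets indexed by $X$ according to the first coordinate $u$, taking an empty maximum to be zero:
\begin{align*}
\sum_u\Bigl|B'\Bigl(\bigcup_{i:\,u\in B_i}X_i\Bigr)\Bigr|
&\ge c'\sum_u\max_{i:\,u\in B_i}\sqrt{|X_i|}
=c'\int_0^\infty|B(Y_\theta)|\,d\theta\\
&\ge cc'\int_0^\infty\|\mathbf 1_{Y_\theta}\|_2\,d\theta
\ge cc'\Bigl\|\int_0^\infty\mathbf 1_{Y_\theta}\,d\theta\Bigr\|_2
=cc'\sqrt{|X|}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:amplify}]
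Take an instance $(H,\kappa,\mu)$, and put $N=\lceil132/\delta^2\rceil$.
The universe consists of $N\kappa\mu$ common elements, $N\kappa$ elements for each edge of $H$, and $\mu$ elements for each node of $H$.
For an edge $e$, the set $B_e$ contains the common elements, the elements of $e$, and the elements of both its endpoints.

Let $X$ be a nonempty set of edges.
Define $x,y>0$ so that $X$ has $x^2\mu$ edges and $y\kappa$ distinct endpoints.
Then
\begin{equation}\label{eq:padding}
|B(X)|=\kappa\mu(N+Nx^2+y)
=\kappa\mu x\Bigl(2N+\frac{N(1-x)^2}{x}+\frac yx\Bigr).
\end{equation}
In the YES case, some $\mu$ edges have at most $\kappa$ endpoints.
Their sets have a union of size at most $b_0=\kappa\mu(2N+1)$.

We claim that, in the NO case,
\begin{equation}\label{eq:claim}
\frac{N(1-x)^2}{x}+\frac yx\ge1+\frac\delta5.
\end{equation}
If $|x-1|>\delta/10$, then $(1-x)^2/x\ge\delta^2/110$, so the first term alone is at least $6/5$.
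Otherwise, $x^2>1-\delta$, and the NO condition forces $y>1$.
A random set of $\kappa$ endpoints contains a given edge of $X$ with probability
\[
\frac{\kappa(\kappa-1)}{y\kappa(y\kappa-1)}\ge\frac1{y(2y-1)}\ge\frac1{y^3}.
\]
The NO condition now gives $x^2\le(1-\delta)y^3$.
Hence,
\[
\Bigl(\frac yx\Bigr)^3\ge\frac1{(1-\delta)(1+\delta/10)}\ge1+\frac{9\delta}{10}\ge\Bigl(1+\frac\delta5\Bigr)^3,
\]
which proves the claim.

Put $\zeta=\delta/(10N+5)$.
By Equations~\eqref{eq:padding} and~\eqref{eq:claim}, in the NO case the family $(B_e)$ is $c$-expanding for $c=(1+\zeta)b_0/\sqrt\mu$.
Choose a constant $t$ with $(1+\zeta)^t\ge\Gamma$.
The reduction outputs all products $B_{e_1}\times\dots\times B_{e_t}$, together with $\ell=\mu^t$ and $b=b_0^t$.
This takes polynomial time.

In the YES case, the products over the $\mu$ edges above are $\ell$ sets with a union of size at most $b$.
In the NO case, Lemma~\ref{lem:product} shows that every $\ell$ products have a union of size at least $c^t\sqrt\ell=(1+\zeta)^tb\ge\Gamma b$.
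\end{proof}

\end{document}
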